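# The LINSCAN Distance - A Short Proof of the Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LINSCAN algorithm of Dennehy, Zou, Semnani, Fialko and Cloninger clusters points using a distance $D$ between Gaussians. Their main theorem is a relaxed triangle inequality for two steps of length at most $\epsilon$, with an error that includes four matrix commutators. We give a short, elementary proof that
$$D(P,K)\le \sqrt{1+\max\{2\epsilon,\epsilon^2\}}\;\big(D(P,Q)+D(Q,K)\big),$$
whether or not the covariances commute. This gives the published inequality, without its commutator term, for all $\epsilon\le\epsilon_*\approx 7.37$. For every larger $\epsilon$ we show that the published inequality is false and that the bound above is the best possible replacement.

## 1 Introduction

Density-based clustering algorithms join points through chains of short steps. When steps are measured by a metric, the triangle inequality controls how far such a chain can travel.

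LINSCAN [1] represents each point by a Gaussian fitted to its neighbors, and it measures steps by a function $D$ that is not a metric. Its authors control chains with a relaxed triangle inequality. Their proof rearranges products of matrix square roots, and each change of order costs a commutator.

In this paper we pass through a trace instead, so that nothing has to be reordered. The proof uses the triangle inequality for norms, Cauchy–Schwarz, and one inequality for positive numbers. It uses no result from [1].

### 1.1 Motivating Problem

The theorem in [1, Section 3.3] asserts that if $\epsilon>0$ and $D(P,Q),D(Q,K)\le\epsilon$, then
$$D(P,K)\le D(P,Q)+D(Q,K)+f(\epsilon)+E(P,Q,K),\tag{1}$$
where
$$f(\epsilon):=\sqrt2\,\epsilon+\sqrt2\,\epsilon\sqrt{1+\epsilon}+\epsilon^2 .$$
The term $E\ge0$ vanishes when the three covariances commute. In general it is bounded by a weighted sum of the norms of four commutators. The strongest form of (1) is therefore the one with $E=0$ for all triples.

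We want a simple proof of this form. One restriction is unavoidable: **(1) is false for large $\epsilon$, even for diagonal covariances.** We prove it for every $\epsilon$ at which it is true, and we correct it at all the others.

### 1.2 Contributions

1. We give a short proof of a relaxed triangle inequality with no commutator term, valid for all $\epsilon>0$ in every dimension (Theorem 3.2). Its additive error is at most $2\epsilon^2$, whereas $f(\epsilon)$ is of first order as $\epsilon\to0$.

2. We show that our constant is optimal for every $\epsilon\ge2$ (Section 4).

3. We deduce (1) with $E=0$ on its exact range of validity (Corollary 3.3).

### 1.3 Notation

Throughout, $P$, $Q$ and $K$ are Gaussians on $\mathbb R^d$ with positive definite covariances, written $P=\mathcal N(\mu_P,\Sigma_P)$ and so on. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. We put $\|x\|_A=\sqrt{x^TAx}$, and we write $A\preceq B$ when $B-A$ is positive semidefinite.

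## 2 Background: The LINSCAN Distance

### 2.1 The Distance

The distance of [1] is $D=D_{\rm cov}+D_{\rm mean}$, where
$$
\begin{aligned}
D_{\rm cov}(P,Q)&=\tfrac12\big\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-I\big\|_F+\tfrac12\big\|\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}-I\big\|_F,\\
D_{\rm mean}(P,Q)&=\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_Q^{-1}}+\tfrac1{\sqrt2}\|\mu_P-\mu_Q\|_{\Sigma_P^{-1}}.
\end{aligned}
$$
Both parts are symmetric in $P$ and $Q$.

Let $A=\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}$. The symmetric matrices $A^{-1}$ and $\Sigma_P^{-1/2}\Sigma_Q\Sigma_P^{-1/2}$ have the same eigenvalues, since both are similar to $\Sigma_P^{-1}\Sigma_Q$. Hence
$$2D_{\rm cov}(P,Q)=\|A-I\|_F+\|A^{-1}-I\|_F.\tag{2}$$

### 2.2 Related Work

**The original proof:** The only earlier argument for (1) that we know is [1, Appendix C]. From it we keep the separation of covariance terms from mean terms, and the splitting of $\mu_P-\mu_K$ at $\mu_Q$. We need neither its quadratic estimate for $\|\Sigma_K^{-1/2}\Sigma_Q^{1/2}-I\|_2$ nor its commutator expansions.

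**Relative error between covariances:** The closest result outside [1] is due to Ashtiani and Liaw [2, Lemma 3.2]. For a symmetrized relative error between covariances, they prove a triangle inequality with factor $3/2$ for steps of length at most $1$. Their proof turns a relative error into a comparison in the order $\preceq$, and we use this standard device for the mean terms. Franks, Oliveira, Ramachandran and Walter [3, Appendix E] also give a local triangle inequality for relative Frobenius error. Han, Rigollet and Stepaniants [4, Lemma 3] bound a Frobenius norm by a trace for matrices of determinant one, which is similar in spirit to our Lemma 3.1.

**Kullback–Leibler divergence:** Zhang et al. [5] proved a relaxed triangle inequality for the KL divergence between Gaussians, and Xiao et al. [6] found its sharp form. As in [6], we normalize the middle covariance to the identity. Our example in Section 4 has the same shape as their extremal triples.

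## 3 New Inequality

### 3.1 Motivation of the Proof

For centered Gaussians with covariances $A$ and $B$, the sum of the two KL divergences is the Jeffreys divergence [7]. Twice this divergence has the well-known factorization
$$\operatorname{tr}\big(AB^{-1}+BA^{-1}-2I\big)=\operatorname{tr}\big[(A-B)(B^{-1}-A^{-1})\big].\tag{3}$$
The right side involves only differences of matrices, to which the ordinary triangle inequality applies. The next lemma takes us from this trace back to $D_{\rm cov}$.

**Lemma 3.1.** *Let $S$ be positive definite and let $C=\operatorname{tr}(S+S^{-1}-2I)$. Then*
$$\big(\|S-I\|_F+\|S^{-1}-I\|_F\big)^2\le C^2+4C.$$

Appendix A proves this by expanding the square.

### 3.2 Behavior of the Distance

**Theorem 3.2.** *Let $\epsilon>0$ and $\kappa=\sqrt{1+\max\{2\epsilon,\epsilon^2\}}$. If $D(P,Q),D(Q,K)\le\epsilon$, then*
$$D(P,K)\le\kappa\,\big(D(P,Q)+D(Q,K)\big).$$

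The proof is in Appendix B. Identity (3) and Lemma 3.1 give the factor $\sqrt{1+\epsilon^2}$ for the covariance terms. A change of norm gives the factor $\sqrt{1+2\epsilon}$ for the mean terms.

Since $1\le\kappa\le1+\epsilon$, the theorem yields the additive bound
$$D(P,K)-D(P,Q)-D(Q,K)\le2\epsilon(\kappa-1)\le2\epsilon^2.\tag{4}$$
In particular $1+2D(P,K)\le(1+2\epsilon)^2$. By induction, the ends of a chain of at most $2^k$ steps of length at most $\epsilon$ satisfy $1+2D\le(1+2\epsilon)^{2^k}$. This is the kind of diameter bound for clusters that motivates (1).

Comparing (4) with $f$ settles the published statement.

**Corollary 3.3.** *Let $\epsilon_*\approx7.37$ be the unique positive zero of*
$$g(\epsilon)=2\sqrt{1+\epsilon^2}-2-\sqrt2-\sqrt{2+2\epsilon}-\epsilon .$$

1. *If $0<\epsilon\le\epsilon_*$, then (1) holds with $E=0$ whenever $D(P,Q),D(Q,K)\le\epsilon$.*
2. *If $\epsilon>\epsilon_*$, then in every dimension (1) fails for a triple with commuting covariances and $D(P,Q)=D(Q,K)=\epsilon$.*

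The comparison is carried out in Appendix C.

## 4 An Extremal Example

Given $\epsilon>0$, put $t=\epsilon+\sqrt{1+\epsilon^2}$, so that $t-t^{-1}=2\epsilon$ and $t+t^{-1}=2\sqrt{1+\epsilon^2}$. Take equal means and
$$\Sigma_P=I,\qquad \Sigma_Q=\operatorname{diag}(t^{-1},1,\dots,1),\qquad \Sigma_K=\operatorname{diag}(t^{-2},1,\dots,1).$$
For $d\ge2$ all three matrices have largest eigenvalue $1$, so they also respect the normalization used in LINSCAN. From (2),
$$D(P,Q)=D(Q,K)=\frac{t-t^{-1}}2=\epsilon,\qquad D(P,K)=\frac{t^2-t^{-2}}2=2\epsilon\sqrt{1+\epsilon^2}.\tag{5}$$
Thus Theorem 3.2 and the first inequality in (4) are attained for every $\epsilon\ge2$. We do not claim optimality for $\epsilon<2$.

These covariances commute, so $E=0$. At $\epsilon=10$ the left side of (1) is $20\sqrt{101}>200$, while the right side is $120+10\sqrt2+10\sqrt{22}<182$.

**Remark 4.1 (Source of the discrepancy).** The argument in [1] bounds each of the four norms in $D$ by $\epsilon$. Because of the weights $1/2$ and $1/\sqrt2$, the bounds that follow term by term are $2\epsilon$ and $\sqrt2\,\epsilon$. Inserting these would replace $f(\epsilon)$ by $2\epsilon+2\epsilon\sqrt{1+2\epsilon}+4\epsilon^2$. That corrected statement follows from (4) for all $\epsilon>0$, again with $E=0$.

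## 5 Conclusion

Passing through the Jeffreys divergence gives a short proof of the relaxed triangle inequality for the LINSCAN distance, and it shows that the commutator term is unnecessary. The published bound holds exactly for $\epsilon\le\epsilon_*$, which includes the small values of $\epsilon$ it was meant for. Theorem 3.2 supplies the sharp bound beyond that point.

## Appendix A: Proof of Lemma 3.1

Let $s_1,\dots,s_d$ be the eigenvalues of $S$, and put
$$c_i=s_i+s_i^{-1}-2\ge0,\qquad e=\sum_{i<j}c_ic_j,\qquad X=\|S-I\|_F,\qquad Y=\|S^{-1}-I\|_F.$$
Then $C=\sum c_i$, $X^2=\sum c_is_i$ and $Y^2=\sum c_i/s_i$. Therefore
$$X^2+Y^2=\sum_i c_i(c_i+2)=C^2+2C-2e.$$
For $i<j$, the inequality $s_is_j+(s_is_j)^{-1}\ge2$ gives
$$\frac{s_i}{s_j}+\frac{s_j}{s_i}-2\le(s_i+s_i^{-1})(s_j+s_j^{-1})-4=c_ic_j+2(c_i+c_j)\le e+2C.$$
Hence
$$X^2Y^2=C^2+\sum_{i<j}c_ic_j\Big(\frac{s_i}{s_j}+\frac{s_j}{s_i}-2\Big)\le C^2+e(e+2C)=(C+e)^2,$$
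and so $(X+Y)^2\le(C^2+2C-2e)+2(C+e)=C^2+4C$. ∎

## Appendix B: Proof of Theorem 3.2

Set
$$A=\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2},\qquad B=\Sigma_Q^{-1/2}\Sigma_K\Sigma_Q^{-1/2},\qquad S=\Sigma_K^{-1/2}\Sigma_P\Sigma_K^{-1/2}.$$

**Covariance terms.** Let $r=D_{\rm cov}(P,Q)+D_{\rm cov}(Q,K)\le2\epsilon$. By (2) and the triangle inequality through $I$,
$$\|A-B\|_F+\|B^{-1}-A^{-1}\|_F\le2r.$$
Both $S$ and $AB^{-1}$ are similar to $\Sigma_P\Sigma_K^{-1}$. So (3), Cauchy–Schwarz and $xy\le(x+y)^2/4$ give
$$0\le\operatorname{tr}(S+S^{-1}-2I)=\operatorname{tr}\big[(A-B)(B^{-1}-A^{-1})\big]\le\|A-B\|_F\,\|B^{-1}-A^{-1}\|_F\le r^2.$$
By Lemma 3.1, and (2) applied to the pair $(P,K)$,
$$D_{\rm cov}(P,K)\le\tfrac12\sqrt{r^4+4r^2}=r\sqrt{1+r^2/4}\le\sqrt{1+\epsilon^2}\,\big(D_{\rm cov}(P,Q)+D_{\rm cov}(Q,K)\big).\tag{6}$$

**Mean terms.** By (2), both $\|A^{-1}-I\|_F$ and $\|B^{-1}-I\|_F$ are at most $2\epsilon$. Hence $A^{-1},B^{-1}\preceq(1+2\epsilon)I$. Multiplying on both sides by $\Sigma_Q^{-1/2}$ gives
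$$\Sigma_P^{-1},\ \Sigma_K^{-1}\preceq(1+2\epsilon)\,\Sigma_Q^{-1}.$$
With $u=\mu_P-\mu_Q$ and $v=\mu_Q-\mu_K$, it follows that
$$\|u+v\|_{\Sigma_P^{-1}}+\|u+v\|_{\Sigma_K^{-1}}\le\|u\|_{\Sigma_P^{-1}}+\|v\|_{\Sigma_K^{-1}}+\sqrt{1+2\epsilon}\,\big(\|u\|_{\Sigma_Q^{-1}}+\|v\|_{\Sigma_Q^{-1}}\big).$$
Therefore
$$D_{\rm mean}(P,K)\le\sqrt{1+2\epsilon}\,\big(D_{\rm mean}(P,Q)+D_{\rm mean}(Q,K)\big).\tag{7}$$
Adding (6) and (7) proves the theorem. ∎

## Appendix C: Proof of Corollary 3.3

The function $g$ is convex on $[0,\infty)$, with $g(0)<0$ and $g(7)<0<g(8)$. So it has a unique positive zero $\epsilon_*\in(7,8)$, and it is positive exactly when $\epsilon>\epsilon_*$. By the definitions of $f$ and $g$,
$$2\epsilon\big(\sqrt{1+\epsilon^2}-1\big)=f(\epsilon)+\epsilon\,g(\epsilon).\tag{8}$$

1. If $\epsilon\le2$, the left side of (4) is at most $2\epsilon^2\le2\epsilon+\epsilon^2\le f(\epsilon)$. If $2\le\epsilon\le\epsilon_*$, then $\kappa=\sqrt{1+\epsilon^2}$, and (8) gives $2\epsilon(\kappa-1)\le f(\epsilon)$. In both cases (4) implies (1) with $E=0$.

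2. If $\epsilon>\epsilon_*$, take the commuting triple of Section 4. By (5) and (8), it satisfies $D(P,K)-D(P,Q)-D(Q,K)=f(\epsilon)+\epsilon\,g(\epsilon)>f(\epsilon)$. ∎
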